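# WORST-CASE SENSOR-LEVEL TRACKING PERFORMANCE OF THE DISTRIBUTED LMS ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sensor-level tracking limits are established for the consensus-based distributed least-mean square (D-LMS) algorithm, with white Gaussian regressors and a random-walk parameter of fixed dimension. Let all regressor covariance eigenvalues agree up to a factor $1+\delta$, and let the step-size and penalty obey two explicit local bounds. The drift-induced steady-state error, averaged over the network, is then at most four times the lag error of stand-alone LMS with the weakest regressors. At a single sensor, the worst-case ratio over these tunings and all networks of at most $J$ sensors has exact order $1+J\min\{1,\min(\delta,\delta^2)/\ln^2J\}$. For a fixed penalty and a fixed small step-size the growth remains polynomial, even on trees of degree five. Moreover, for every sufficiently slow drift there is a network with ideal links on which every common step-size and penalty leave some sensor with asymptotically no gain over stand-alone LMS. On the same networks, diffusion LMS improves every sensor by a factor that diverges as the drift slows.

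*Index Terms*— Wireless sensor networks, distributed estimation, LMS algorithm, tracking, lower bounds.

## 1. INTRODUCTION

A sensor that tracks a changing environment acts on its own estimate, so performance guarantees are needed per sensor as well as on average. For the D-LMS algorithm of [2], Mateos, Schizas and Giannakis [1] derived exact global and sensor-level mean-square error (MSE) formulas under a random-walk model, and proposed choosing the step-size to minimize the global error; see also [3]. Their formulas are evaluated one network at a time. The present paper asks how far they can be strengthened into a sensor-level guarantee that holds on every network.

The closest earlier work is by Towfic and Sayed [4]. For a time-invariant parameter, a fixed network and small step-sizes, they showed that the Arrow-Hurwicz method only matches the *average* error of non-cooperative LMS. They also showed that a large penalty brings the augmented Lagrangian method close to diffusion LMS [5]. Tracking by diffusion LMS is analyzed in [6]. Size-dependent degradation is known for vehicle strings [7], and for high-order consensus, which can lose stability as the network grows [8]. In the examples below the network is undirected and its average error stays bounded.

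The contribution is threefold: (i) the worst-case sensor-level tracking error is determined, up to constants, as a function of network size and regressor heterogeneity (Proposition 2); (ii) for a fixed small step-size and a large penalty, its growth exponent is found to first order (Proposition 3); and (iii) for slow drift, networks are constructed on which no common tuning gives the worst sensor an asymptotic cooperation gain (Proposition 4). The first two results concern the parameter range (a4) below. The third covers all step-sizes and penalties, including large ones.

The mechanism resembles a whip. The multipliers of D-LMS act as springs and the LMS corrections as friction. After a parameter change, sensors with stronger regressors recover first and launch a wave, which a tapering network concentrates on one sensor. The proofs borrow the energy balance of harmonic networks [9], the $\ell^r$ sector inequality of Liskevich and Perel'muter [10], and the link between exponential volume growth and $L^r$ spectra [11]. The idea of passing energy between weakly coupled end resonators comes from spin chains [12].

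*Notation:* $\otimes$, $(.)^T$ and $(.)^*$ denote Kronecker product, transpose and conjugate transpose. The 2-norm is $\|.\|$, the Frobenius norm is $\|.\|_F$, and $[.]_j$ is the $j$-th block of $p$ rows. Real parts of matrices are entrywise, $i^2=-1$, and $\mathbf 1$ is the $J\times1$ all-ones vector. The symbols $\gtrsim$ and $\asymp$ hide positive constants.

## 2. PROBLEM STATEMENT AND D-LMS ALGORITHM

Sensors $1,\dots,J$ form a connected undirected graph, and the neighborhood $\mathcal N_j$ includes $j$. A set $\mathcal B$ of bridge sensors is chosen so that any two linked sensors have a common bridge in their neighborhoods. Let $\mathcal B_j:=\mathcal N_j\cap\mathcal B$. The data satisfy:

**(a1)** $x_j(t)=\mathbf h_j^T(t)\mathbf s_0(t-1)+\epsilon_j(t)$, and $\mathbf s_0(t)=\mathbf s_0(t-1)+\boldsymbol\zeta(t)\in\mathbb R^p$.

**(a2)** $\mathbf h_j(t)$ is Gaussian with covariance $\rho\mathbf I\preceq\mathbf R_{h_j}\preceq(1+\delta)\rho\mathbf I$, where $\rho,\delta>0$.

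**(a3)** The sequences $\mathbf h_j$, $\epsilon_j$, $\boldsymbol\zeta$ and any link noises are zero-mean, i.i.d. in time and mutually independent. The variance of $\epsilon_j$ is $\sigma_j^2$, and $\boldsymbol\zeta$ has covariance $\mathbf R_\zeta\succ\mathbf 0$.

### 2.1. The Algorithms

Let $e_j(t):=x_j(t)-\mathbf h_j^T(t)\mathbf s_j(t-1)$. With step-size $\mu>0$ and penalty $c>0$, D-LMS [1, 2] is

$$\begin{aligned}
\mathbf v_j^b(t)&=\mathbf v_j^b(t-1)+c(\mathbf s_j(t)-\bar{\mathbf s}_b(t)),\\
\mathbf s_j(t+1)&=\mathbf s_j(t)+2\mu\mathbf h_j(t+1)e_j(t+1)-\mu\sum_{b\in\mathcal B_j}\big[\mathbf v_j^b(t)+c(\mathbf s_j(t)-\bar{\mathbf s}_b(t))\big],\\
\bar{\mathbf s}_b(t+1)&=|\mathcal N_b|^{-1}\sum_{j\in\mathcal N_b}\big[c^{-1}\mathbf v_j^b(t)+\mathbf s_j(t+1)\big].
\end{aligned}\tag{1}$$

On non-ideal links, noise is added to each received vector. The benchmark is diffusion LMS,

$$\mathbf s_j(t+1)=\sum_lW_{jl}\,[\mathbf s_l(t)+2\mu\mathbf h_l(t+1)e_l(t+1)],\tag{2}$$

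with a row-stochastic matrix $\mathbf W$. The choice $\mathbf W=\mathbf I$ is stand-alone LMS.

### 2.2. Performance Metrics

Let $\mathbf y_j(t):=\mathbf s_j(t)-\mathbf s_0(t)$, and define the mean-square deviation $\mathrm{MSD}_j(t):=E\|\mathbf y_j(t)\|^2$. Given the regressors, $\mathbf y_j(t)$ is linear in the drift, the noises and the initial condition, and these contributions are orthogonal in mean square. Initial errors and multipliers are taken to be zero. This does not affect steady-state values under MSE stability, and any other deterministic start only adds error.

The *tracking penalty* $T_j$ is the limit of the drift's contribution to $\mathrm{MSD}_j(t)$. It is the difference between the nonstationary and stationary steady-state values in [1], and it does not depend on observation or link noise. Define

$$d:=2\mu\rho,\qquad T_{\rm lms}:=\frac{\operatorname{tr}\mathbf R_\zeta}{2d},\qquad\Gamma:=\max_j\frac{T_j}{T_{\rm lms}}.\tag{3}$$

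Here $T_{\rm lms}$ is the classical small-step lag error of stand-alone LMS with covariance $\rho\mathbf I$. Upper bounds will use the local conditions

**(a4)** $8p\mu\|\mathbf R_{h_j}\|\le1$ and $4\mu c|\mathcal B_j|\le1$ for all $j$.

## 3. ANALYSIS PRELIMINARIES

### 3.1. Error Recursion and Frequency Response

Let $\mathbf A$ be the symmetric $J\times J$ matrix with

$$\mathbf x^T\mathbf A\mathbf x=\sum_{b\in\mathcal B}\sum_{j\in\mathcal N_b}(x_j-\bar x_b)^2,$$

where $\bar x_b$ is the mean of $\mathbf x$ over $\mathcal N_b$. It is a weighted graph Laplacian, and $\mathbf A\preceq\operatorname{diag}(|\mathcal B_j|)$. Put

$$\mathbf K:=\mu c\,\mathbf A\otimes\mathbf I_p,\qquad\mathbf Q_j:=2\mu\mathbf R_{h_j},\qquad\mathbf Q:=\operatorname{bdiag}(\mathbf Q_j),\qquad\mathbf P:=\mathbf Q-d\mathbf I.$$

With ideal links, (1) gives $\sum_{j\in\mathcal N_b}\mathbf v_j^b(t)=\mathbf 0$, so $\bar{\mathbf s}_b$ is the neighborhood mean. The stacked error therefore obeys

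$$\mathbf y(t+1)=(\mathbf I-\mathbf Q-\mathbf K)\mathbf y(t)-\mathbf K\sum_{n\le t}\mathbf y(n)+\mathbf w(t+1),\tag{4}$$

where $\mathbf w_j(t+1)=-\boldsymbol\zeta+2\mu\mathbf h_j\epsilon_j-(2\mu\mathbf h_j\mathbf h_j^T-\mathbf Q_j)\mathbf y_j(t)$, with the data taken at time $t+1$. The sequence $\mathbf w$ is a martingale difference. Writing $\boldsymbol\Sigma_j:=E[\mathbf y_j(t)\mathbf y_j^T(t)]$, the Gaussian fourth-moment formula gives

$$\begin{gathered}
\operatorname{cov}\mathbf w(t+1)=\mathbf 1\mathbf 1^T\otimes\mathbf R_\zeta+\operatorname{bdiag}(2\mu\sigma_j^2\mathbf Q_j)+\operatorname{bdiag}(\boldsymbol\Pi_j),\\
\mathbf 0\preceq\boldsymbol\Pi_j:=\mathbf Q_j\boldsymbol\Sigma_j\mathbf Q_j+\operatorname{tr}(\mathbf Q_j\boldsymbol\Sigma_j)\mathbf Q_j\preceq2\operatorname{tr}(\mathbf Q_j\boldsymbol\Sigma_j)\mathbf Q_j.
\end{gathered}\tag{5}$$

Let $\mathbf G_k$ be the impulse response of (4), so that $\mathbf y(t)=\sum_{k<t}\mathbf G_k\mathbf w(t-k)$. By induction the error covariance increases with $t$. Hence $\mathrm{MSD}_j(\infty)\in[0,\infty]$ exists, and $T_j$ is its value when all $\sigma_j=0$.

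For $\tau>0$ define

$$f:=d+i\tau(2-d),\quad g:=1-i\frac{1+3\tau^2}{2\tau},\quad\mathbf F:=f\mathbf I+(1-i\tau)\mathbf P+g\mathbf K,\quad\mathbf H:=\mathbf F^{-1}.\tag{6}$$

The matrix $\mathbf F$ is complex symmetric with Hermitian part $\mathbf Q+\mathbf K$. Thus $\|\mathbf H\|\le1/d$ and $\operatorname{Re}\mathbf H=\mathbf H(\mathbf Q+\mathbf K)\mathbf H^*\succeq\mathbf 0$.

**Lemma 1:** *Let $\mathbf M:=2\mathbf I-\mathbf Q-\frac32\mathbf K$. If $\mathbf M\not\succ\mathbf 0$, then $\sum_k\|\mathbf G_k\|_F^2=\infty$. If $\mathbf M\succ\mathbf 0$, the $\mathbf G_k$ are symmetric and, for every real $\mathbf Z$,*

$$\sum_k\mathbf G_k\mathbf Z\mathbf G_k=\frac2\pi\int_0^\infty\operatorname{Re}(\mathbf H\mathbf Z\mathbf H^*)\,d\tau,\tag{7}$$

$$\sum_k\mathbf G_k(\mathbf Q+\mathbf K)\mathbf G_k=\frac2\pi\int_0^\infty\operatorname{Re}\mathbf H\,d\tau=\mathbf M^{-1}.\tag{8}$$

*Proof:* With $z=(1+s)/(1-s)$, (4) gives

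$$\sum_k\mathbf G_kz^{-k}=(1+s)\,[s\mathbf M+\mathbf Q+\mathbf K+\mathbf K/(2s)]^{-1}.$$

The bracket is symmetric and equals $\mathbf F$ at $s=i\tau$.

Let $\mathbf M\succ\mathbf 0$. For $\operatorname{Re}s\ge0$, $s\ne0$, the inverse of the bracket has norm at most $1/d$, and it is asymptotic to $\mathbf M^{-1}/s$ at infinity. So the transfer function has no pole in $|z|\ge1$. Parseval's identity gives (7). Cauchy's theorem on large right half-discs gives (8).

Now let $\mathbf M\not\succ\mathbf 0$. The bracket is positive definite for small real $s>0$. It either becomes singular at some $s>0$, or has an eigenvalue that stays bounded as $s\to\infty$. In both cases there is a pole in $|z|\ge1$. ∎

For $\mathbf M\succ\mathbf 0$, the first term of (5) contributes to $T_j$ the amount

$$\ell_j:=\frac2\pi\int_0^\infty\big\|[\mathbf H(\mathbf 1\otimes\mathbf R_\zeta^{1/2})]_j\big\|_F^2\,d\tau\ \le\ T_j.\tag{9}$$

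Since $\mathbf A\mathbf 1=\mathbf 0$, every $\mathbf x\in\mathbb R^p$ satisfies

$$\mathbf H(\mathbf 1\otimes\mathbf x)=f^{-1}\big[\mathbf 1\otimes\mathbf x-(1-i\tau)\mathbf H\mathbf P(\mathbf 1\otimes\mathbf x)\big].\tag{10}$$

Note that $\frac2\pi\int_0^\infty|f|^{-2}d\tau=1/(d(2-d))$. Finally, define

$$\theta_f:=\arctan\frac d{(2-d)\tau},\qquad\theta_g:=\arctan\frac{2\tau}{1+3\tau^2}\le\frac\pi6,\qquad\theta:=\theta_f+\theta_g.$$

Then $\arg f=\pi/2-\theta_f$, $\arg g=\theta_g-\pi/2$ and $d=|f|\sin\theta_f$. The number $\lambda:=-f/(\mu cg)$ has argument $-\theta$.

### 3.2. Network-Independent Guarantees

The following bounds show that the growth found later is absent from the global error, from the stationary case with ideal links, and from diffusion LMS.

**Proposition 1:** *Under (a1)-(a4):*

*(i) D-LMS satisfies $\max_jT_j\le2\max_j\ell_j$ and $J^{-1}\sum_jT_j\le4T_{\rm lms}$;*

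*(ii) with ideal links, $\mathrm{MSD}_j(\infty)-T_j\le4p\mu\max_l\sigma_l^2$ for all $j$; and*

*(iii) diffusion LMS satisfies $T_j\le2T_{\rm lms}$ for all $j$ and $\mathbf W$.*

*Proof:* By (a4), $\|\mathbf Q\|\le1/(4p)$ and $\mathbf M\succeq\mathbf I$. So (8) yields $\sum_k\mathbf G_k\mathbf Q\mathbf G_k\preceq\mathbf I$. If all earlier values of $\operatorname{tr}\boldsymbol\Sigma_l$ are at most $S$, the last term of (5) adds at most $2p\|\mathbf Q\|S\le S/2$ to $\operatorname{tr}\boldsymbol\Sigma_j$. By induction, that term at most doubles any uniform bound on the remaining contribution. This proves (ii) and the first part of (i).

In steady state with $\sigma_j=0$, (5) and (8) give

$$\sum_j\operatorname{tr}(\mathbf Q_j\boldsymbol\Sigma_j)\le\operatorname{tr}\operatorname{cov}\mathbf w\le J\operatorname{tr}\mathbf R_\zeta+\tfrac12\sum_j\operatorname{tr}(\mathbf Q_j\boldsymbol\Sigma_j),$$

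which completes (i). For (iii), note that

$$E(\mathbf I-2\mu\mathbf h_l\mathbf h_l^T)^2=\mathbf I-2\mathbf Q_l+2\mathbf Q_l^2+\operatorname{tr}(\mathbf Q_l)\mathbf Q_l\preceq(1-d)\mathbf I.$$

By Jensen's inequality, one step of (2) takes the largest drift-induced MSD from $S$ to at most $(1-d)S+\operatorname{tr}\mathbf R_\zeta$. ∎

### 3.3. Layered Networks

A *layered network* has layers $V_0,\dots,V_L$, of sizes $n_0=1$ and $n_k\ge2$ for $k\ge1$. The sensor in $V_0$ is the *root*. For each $k<L$, appoint a distinct bridge $b_k$ in whichever of $V_k,V_{k+1}$ has odd index, and link it to all of $V_k\cup V_{k+1}$. Linked bridges lie in the same layer, so $\mathcal N_{b_k}=V_k\cup V_{k+1}$ and $|\mathcal B_j|\le2$. Set $\mathbf R_{h_j}=(1+\delta)\rho\mathbf I$ on $V_L$ and $\mathbf R_{h_j}=\rho\mathbf I$ elsewhere.

All blocks are now multiples of $\mathbf I_p$, so $\mathbf F$, $\mathbf H$ and $\mathbf P$ can be treated as $J\times J$ matrices. By (10), the vector $\boldsymbol\phi:=\mathbf H\mathbf 1-\mathbf 1/f$ solves $\mathbf F\boldsymbol\phi=-(1-i\tau)\mathbf P\mathbf 1/f$. For $d\le1$ and $\mathbf M\succ\mathbf 0$, (9) implies

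$$\frac{T_j}{T_{\rm lms}}\ge\frac{2d}\pi\int_0^\infty|\phi_j|^2d\tau-2.\tag{11}$$

Let $\beta_k:=n_{k+1}/(n_k+n_{k+1})$ and $\beta_{-1}:=1$. Define $\psi_0=1$ and $\psi_1,\dots,\psi_L$ by

$$(1-\beta_{k-1})(\psi_k-\psi_{k-1})+\beta_k(\psi_k-\psi_{k+1})=\lambda\psi_k,\qquad0\le k<L.\tag{12}$$

Averaging the equation for $\boldsymbol\phi$ over each $V_k$, $k<L$, shows that the layer means of $\boldsymbol\phi$ satisfy (12). They therefore equal $\phi_{\rm root}\psi_k$. Averaging over $V_L$ then gives

$$\begin{gathered}
\phi_{\rm root}\Lambda=-(1-i\tau)\delta d/f,\\
\Lambda:=\mu cg\big[(1-\beta_{L-1})(\psi_L-\psi_{L-1})-\lambda\psi_L\big]+(1-i\tau)\delta d\,\psi_L.
\end{gathered}\tag{13}$$

An upper bound on $|\Lambda|$ thus yields a lower bound on the root's error.

**Lemma 2:** *Let $n_k=\lceil e^{2\xi k}\rceil$ with $\xi>0$. Suppose that $d<1$, $\theta<\pi/2$ and $\operatorname{Re}\lambda=\tanh^2\xi$ at a point $(\mu,c,\tau)$. For every $\varepsilon>0$ there are a constant $C$ and a neighborhood of that point on which, for all $L$,*

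$$|\Lambda|\le C\exp[-L(\xi-\tan\theta\sinh\xi-\varepsilon)],$$

*with $\theta$ evaluated at the given point.*

*Proof:* The $2\times2$ transfer matrices of (12) converge as $k\to\infty$, locally uniformly in $\lambda$. The limit has eigenvalues $e^{-\xi\pm\omega}$, where $\cosh\omega=(1-\lambda)\cosh\xi$. Write $\omega=\omega_1+i\omega_2$ with $\omega_1\ge0$.

Taking real parts gives $\cosh\omega_1\cos\omega_2=1/\cosh\xi$, so $|\sin\omega_2|\ge\tanh\xi$. Taking imaginary parts gives $\sinh\omega_1|\sin\omega_2|=\tan\theta\tanh^2\xi\cosh\xi$. Hence $\omega_1\le\tan\theta\sinh\xi$.

Choose an operator norm in which the limit matrix has norm below $e^{\omega_1-\xi+\varepsilon}$. The same bound holds for all large $k$ and all nearby $\lambda$. The finitely many remaining factors are bounded. ∎

## 4. SENSOR-LEVEL TRACKING PERFORMANCE

### 4.1. Exact Worst-Case Order

Fix $p$, $\rho$ and $\mathbf R_\zeta$. Let $\Gamma^\star(J,\delta)$ be the supremum of $\Gamma$ over all networks of at most $J$ sensors, and all bridge sets, covariances and pairs $(\mu,c)$ satisfying (a1)-(a4).

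**Proposition 2:** *For all $J\ge2$ and $\delta>0$, with constants depending only on $p$,*

$$\Gamma^\star(J,\delta)\asymp1+J\min\Big\{1,\frac{\min(\delta,\delta^2)}{\ln^2J}\Big\}.\tag{14}$$

The upper bound is proved in Appendix A. The lower bound uses a geometric taper with a resonator at each end, both tuned to $\lambda=1/2$.

*Proof of the lower bound:* If $\mathbf P=\mathbf 0$, then (9)-(10) give $\Gamma\ge1$. This settles bounded $J$. It also means that it suffices to bound $\Gamma+2$ from below by the second term of (14).

*Construction.* For a large integer $m$, take

$$d=m^{-2},\qquad c=4\rho,\qquad\delta':=\min\{\delta,m^2/(8p)\}.$$

Use a layered network with $\delta'$ in place of $\delta$, so that (a2) and (a4) hold. Its layer sizes are

$$n_0=1,\quad n_1=3,\quad n_k=3m\,4^{k-2}\ \ (2\le k\le m),\quad n_k=\nu n_m\ \ (m<k\le L),$$

where

$$(L,\nu)=\begin{cases}(m+3,\ \lceil m/\max(1,\delta')\rceil),&\delta'\le m,\\(m+2,\ \lceil\delta'/m\rceil),&\delta'>m.\end{cases}$$

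Then $1\le\nu\le m$, and the network has $J_m\asymp m\nu4^m$ sensors. The ratios $J_{m+1}/J_m$ are bounded. So the largest $m$ with $J_m\le J$ satisfies $J_m\asymp J$ and $m\asymp\ln J$.

*Frequency window.* For $|\tau-1/(2m)|\le m^{-2}$, (6) gives

$$f=\frac im\big(1+O(1/m)\big),\qquad\mu cg=-\frac{2i}m\big(1+O(1/m)\big),\qquad\lambda=\frac12+O(1/m).$$

If $|\Lambda|\le\Lambda_0$ on this window, (11) and (13) yield

$$\Gamma+2\gtrsim\frac{\delta'^2}{m^6\Lambda_0^2}.\tag{15}$$

*Propagation.* Equation (12) at $k=0$ gives $\psi_1=1/3+O(1/m)$. At $k=1$ it reads

$$\tfrac14(\psi_1-1)+\tfrac m{m+1}(\psi_1-\psi_2)=\lambda\psi_1.$$

The terms of order one cancel, so $\psi_2=O(1/m)$. At $k=2$ the coefficient of $\psi_1$ has modulus $1/(m+1)$, so $\psi_3=O(1/m)$ as well.

For $3\le k<m$, the scaled sequence $\tilde\psi_k:=2^k\psi_k$ obeys

$$\tilde\psi_{k+1}=\tfrac52(1-\lambda)\tilde\psi_k-\tilde\psi_{k-1}.$$

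Its transfer matrix is within $O(1/m)$ of a fixed real matrix with determinant $1$ and trace $5/4$, which is similar to a rotation. Its first $m$ powers are therefore bounded. With $U:=2^{-m}/m$, it follows that $\psi_{m-1},\psi_m=O(U)$.

Since $\beta_m\ge1/2$, (12) at $k=m$ gives $\psi_{m+1}=O(U)$. At $k=m+1$ it gives

$$\tfrac12\psi_{m+2}=(\tfrac12-\lambda)\psi_{m+1}+\frac{\psi_{m+1}-\psi_m}{1+\nu}=O(U/\nu).$$

*Case $\delta'\le m$.* One more step gives $\psi_{m+3}=O(U)$. The bracket in (13) equals $(\frac12-\lambda)\psi_{m+3}-\frac12\psi_{m+2}=O(U/\nu)$. Thus $\Lambda=O(U\max(1,\delta')/m^2)$, and (15) gives

$$\Gamma+2\gtrsim\min(1,\delta')^2\,4^m\asymp\min(\delta',\delta'^2)\,J/m^2.$$

*Case $\delta'>m$.* Now $\Lambda=O(U/m+\delta'U/(m^2\nu))=O(U/m)$, and (15) gives

$$\Gamma+2\gtrsim\delta'^2\,4^m/m^2\asymp\delta'J/m^2.$$

Substituting the definition of $\delta'$ proves the bound. ∎

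**Remark 1** The example does not rely on an unreasonable step-size. Take ideal links, $\sigma_j=\sigma$ and $\mathbf R_\zeta=4\mu^2\sigma^2\rho\mathbf I$. Then $\mu$ is asymptotically optimal for stand-alone LMS with covariance $\rho\mathbf I$. Proposition 1 bounds the total global MSD by $8T_{\rm lms}$, while the lower bound at the root still applies.

**Remark 2** Layered networks can be realized as geometric graphs on a line. Place $V_k$ at position $k$, move each bridge by $1/4$ toward the even layer it serves, and use communication range $3/4$. The additional links join non-bridge sensors of the same layer and leave $\mathbf A$ unchanged.

### 4.2. Fixed Step-Size

The step-size above decreases as $1/\ln^2J$. Now fix $\mu$, $c$ and $\delta$ too. Let $\Gamma_J$ be the corresponding supremum over networks of at most $J$ sensors satisfying (a1)-(a4), and define

$$\gamma(\mu,c):=\limsup_{J\to\infty}\frac{\ln\Gamma_J}{\ln J}.$$

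**Proposition 3:** *Let $\mu\to0$ with $\mu c\le1/8$. Then:*

*(i) $\gamma\le1-(1-o(1))\sqrt{8\mu\rho}$, uniformly in $c$;*

*(ii) $\gamma=1-(1+o(1))\sqrt{8\mu\rho}$ if also $c\to\infty$; and*

*(iii) for every fixed $c$, $\gamma\ge1-O(\sqrt\mu)$, even among trees of maximum degree five.*

*Proof:* Part (i) is in Appendix A. The networks of Lemma 2 have $J\asymp e^{2\xi L}$. So whenever that lemma applies, (11) and (13) give

$$\gamma\ge1-\tan\theta\,\frac{\sinh\xi}\xi.\tag{16}$$

For (ii), take $\tau=\sqrt d/2$. Then $\theta\sim2\sqrt d=\sqrt{8\mu\rho}$ and $|\lambda|\sim2\rho/c\to0$. Hence $\xi\to0$, and (16) matches (i).

For (iii), by continuity there is a $\tau\sim\sqrt{\mu c}/6$ with $\operatorname{Re}\lambda=1/9$. It has $\theta=O(\sqrt\mu)$ and corresponds to $n_k=2^k$. For even $L$, realize these layers as follows. Give each sensor of an even layer $k<L$ its own pair of linked bridges in layer $k+1$. Link one of them to that sensor, and the other to four sensors of its own in layer $k+2$. The result is a tree of maximum degree five.

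Each bridge neighborhood meets two consecutive layers in the proportion $1:2$. Layer averaging therefore gives (12)-(13) again, and (16) applies. ∎

## 5. LIMITS OF STEP-SIZE OPTIMIZATION

In Section 4 the network was matched to a given tuning. It remains to rule out a good tuning chosen *after* the network is known.

Let $\sigma_j=\sigma>0$ and $\mathbf R_\zeta=q\mathbf I$. Stand-alone LMS with covariance $\rho\mathbf I$ has small-step MSD $p(\mu\sigma^2+q/(4\mu\rho))$. The minimum over $\mu$ is

$$D_0:=p\sigma\sqrt{q/\rho}.$$

**Proposition 4:** *Assume (a1)-(a3) and ideal links. Fix $p,\rho,\sigma,\delta$ and $\varepsilon\in(0,1)$. For every sufficiently small $q$ there are a network, a bridge set and covariances $\mathbf R_{h_j}\in\{\rho\mathbf I,(1+\delta)\rho\mathbf I\}$ such that:*

*(i) D-LMS has $\max_j\mathrm{MSD}_j(\infty)\ge(1-\varepsilon)D_0$ for all $\mu,c>0$; and*

*(ii) diffusion LMS with $\mathbf W=\mathbf I-\mathbf A/2$ and $\mu=q^{2/5}$ has $\max_j\mathrm{MSD}_j(\infty)=O(q^{3/5})=o(D_0)$.*

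The weights in (ii) use the same bridge averages as D-LMS. Link noise can only increase the error in (i). Part (ii) is proved in Appendix B.

*Proof of (i):* Since $\varepsilon$ is arbitrary, it suffices to obtain the factor $(1+\varepsilon)^{-3/2}$.

The network consists of finitely many tapers from Lemma 2, with a common even $L$, and one padding layered network of even depth whose covariances all equal $\rho\mathbf I$. A new bridge $o$, with covariance $\rho\mathbf I$, is linked to one last-layer sensor of each component. Then $|\mathcal B_j|\le2$ and $1\le\|\mathbf A\|\le2$. The tapers are specified below. The padding is chosen last, large enough that $J\ge1/q$ and that the mean regressor variance satisfies $\bar\rho\le(1+\varepsilon)\rho$.

If $\mathbf M\not\succ\mathbf 0$, Lemma 1 and (5) make some MSD infinite. So assume $\mathbf M\succ\mathbf 0$, which forces $\mu c<4/3$. Four cases remain.

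*Large steps.* The latest observation noise alone gives $\mathrm{MSD}_j\ge p\sigma^2d^2/\rho$. This is at least $D_0$ when $d\ge d_+:=(q\rho/\sigma^2)^{1/4}$.

*Small steps.* Each entry of $\mathbf 1^T\mathbf F$ has squared modulus at most $(1+\delta)^2d^2+4\tau^2$. Applying Cauchy-Schwarz to $\mathbf 1^T\mathbf F\mathbf H\mathbf 1=J$ gives

$$J^{-1}\|\mathbf H\mathbf 1\|^2\ge[(1+\delta)^2d^2+4\tau^2]^{-1}.$$

By (9), the average MSD is at least $pq/(2(1+\delta)d)$. This is at least $D_0$ when $d\le d_-:=\sqrt{q\rho}/(2(1+\delta)\sigma)$.

*Weak coupling.* If $\mu c\le\varepsilon d/2$, then $\mathbf K\preceq\varepsilon\mathbf Q$. Using (5), (8) and $\mathbf M^{-1}\succeq\mathbf I/2$,

$$(1+\varepsilon)\,2\mu\bar\rho\max_j\mathrm{MSD}_j(\infty)\ge\tfrac p2(q+4\mu^2\sigma^2\bar\rho)\ge2p\mu\sigma\sqrt{q\bar\rho}.$$

Hence the maximum is at least $(1+\varepsilon)^{-3/2}D_0$.

*All other tunings.* These lie in the compact set

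$$\mathcal C:=\{(\mu,c):\ d_-\le d\le d_+,\ \ \varepsilon d/2\le\mu c\le4/3\},$$

which does not depend on the network. At a point of $\mathcal C$ take $\tau=\sqrt{\varepsilon d}/10$. As $q\to0$, uniformly on $\mathcal C$,

$$\theta\to0,\qquad|\lambda|=(1+o(1))\frac{4\tau^2}{\mu c}<\frac19.$$

Define $\xi>0$ by $\tanh^2\xi=\operatorname{Re}\lambda$. For small $q$, $\tan\theta\sinh\xi\le\xi/2$. Lemma 2 then shows that $\Lambda\to0$ as $L\to\infty$, uniformly for tunings near this point and for $\tau$ in a fixed interval. Cover $\mathcal C$ by finitely many such neighborhoods, and include one taper for each.

Attaching a taper to $o$ through a sensor $l$ changes only its last averaged equation, which becomes

$$\phi_{\rm root}\Lambda+\frac{\mu cg}{n_L}(\phi_l-\bar\phi_o)=-\frac{(1-i\tau)\delta d}f.$$

Here $\bar\phi_o$ is the mean of $\boldsymbol\phi$ over $\mathcal N_o$. Let $\mathcal S$ consist of $\mathcal N_o$ and all the roots. On the neighborhood and interval served by this taper,

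$$\max_{j\in\mathcal S}|\phi_j|\gtrsim(|\Lambda|+1/n_L)^{-1}\to\infty.$$

Neither the implied constant nor $|\mathcal S|$ depends on $L$ or on the size of the padding. The derivation of (11) applies to the combined network. Hence $\max_{j\in\mathcal S}T_j\ge D_0$ for all remaining tunings once $L$ is large. ∎

## 6. CONCLUDING REMARKS

The sensor-level tracking formulas of [1] admit no bound that is independent of network size. In the range (a4), the best uniform bound has the order (14), although the global penalty stays below $4T_{\rm lms}$. Any fixed mismatch in regressor power produces the effect, and on suitable networks no common step-size and penalty give the worst sensor an asymptotic cooperation gain.

The constants have not been optimized and the examples are large, so no claim is made about small random networks such as the one tested in [1]. Sensor-dependent step-sizes and redesign of the bridge set are outside the scope of Proposition 4.

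## A. UPPER BOUNDS IN PROPOSITIONS 2 AND 3

By Proposition 1(i), $\Gamma\le4J$, and it suffices to bound $\ell_j$. Let $\hat\delta:=\min(\delta,\delta^2)$.

*High frequencies.* For $\tau\ge1$, use the norm $\max_l\|\mathbf x_l\|$. The block-diagonal matrix $\mathbf Q+i\tau(2\mathbf I-\mathbf Q)$ expands it by at least $7\tau/4$, while $g\mathbf K$ has norm at most $\sqrt5\,\tau/2$. Hence $\|[\mathbf H(\mathbf 1\otimes\mathbf x)]_j\|\le2\|\mathbf x\|/\tau$. This range contributes $O(\operatorname{tr}\mathbf R_\zeta)$ to (9).

*Sector inequality [10].* Let $0<\alpha\le\pi/3$ and $r:=2/(1+\sin\alpha)$. Define $\Psi(\mathbf u):=\|\mathbf u\|^{r-2}\mathbf u$ on $\mathbb C^p$, with $\Psi(\mathbf 0)=\mathbf 0$. Then $(\Psi(\mathbf u)-\Psi(\mathbf u'))^*(\mathbf u-\mathbf u')$ lies in the sector $|\arg|\le\alpha$.

To see this, put $\mathbf e=\mathbf u-\mathbf u'$. The quantity is the average, over $\mathbf x$ on the segment from $\mathbf u'$ to $\mathbf u$, of

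$$\|\mathbf x\|^{r-2}\big[\|\mathbf e\|^2-(2-r)t_1(t_1+it_2)\big],\qquad t_1+it_2:=\mathbf x^*\mathbf e/\|\mathbf x\|.$$

The bracket has real part at least $(r-1)t_1^2+t_2^2\ge2\sqrt{r-1}\,|t_1t_2|$. Its imaginary part has modulus $(2-r)|t_1t_2|$. Finally, $(2-r)/(2\sqrt{r-1})=\tan\alpha$.

*Low frequencies.* Fix $\tau\le1$, a sensor $j$ and a unit vector $\mathbf a\in\mathbb R^p$. Let $\mathbf u$ be $\mathbf H$ applied to the vector with $\mathbf a$ in block $j$ and zeros elsewhere. Omitting zero blocks, define

$$\kappa:=\mathbf a^T\mathbf u_j,\qquad Y:=\|\mathbf u_j\|,\qquad d_l:=\frac{\mathbf u_l^*\mathbf Q_l\mathbf u_l}{\|\mathbf u_l\|^2}\ge d,\qquad X^r:=\sum_l\frac{d_l}d\|\mathbf u_l\|^r.$$

Then $Y\le X$, $|\kappa|\le1/d$ and $\operatorname{Re}\kappa>0$. By (8), $\int_0^1\operatorname{Re}\kappa\,d\tau\le\pi/2$.

Choose $\chi\in[0,\theta_f)$ with $\chi\ge\alpha-\theta_g$. Multiply block $l$ of $\mathbf F\mathbf u$ by $e^{i\chi}\Psi(\mathbf u_l)^*$, sum over $l$, and take real parts. Since $\mathbf A$ is a weighted Laplacian, the sector inequality makes the term from $g\mathbf K$ nonnegative. The local terms satisfy

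$$\operatorname{Re}\big[e^{i\chi}(d_l+i\tau(2-d_l))\big]\ge(d_l/d)\,|f|\sin(\theta_f-\chi).$$

Consequently,

$$|f|\sin(\theta_f-\chi)\,X^r\le Y^{r-2}\operatorname{Re}(e^{i\chi}\bar\kappa)\le Y^{r-1}.\tag{17}$$

The blocks of $\mathbf P$ obey $\mathbf P_l\preceq\delta d\mathbf I$ and $\mathbf P_l\preceq\min(1,\delta)\mathbf Q_l$. So $\|\mathbf P_l\mathbf u_l\|^2\le\hat\delta\,d\,d_l\|\mathbf u_l\|^2$. Since $(d_l/d)^{1/2}\le(d_l/d)^{1/r}$, Hölder's inequality gives

$$|\mathbf u^T\mathbf P(\mathbf 1\otimes\mathbf x)|^2\le\hat\delta\,d^2J^{1-\sin\alpha}X^2\|\mathbf x\|^2.$$

Insert this in (9)-(10), using $\mathbf H^T=\mathbf H$ and $d/|f|=\sin\theta_f$. Summing over an orthonormal basis of vectors $\mathbf a$ yields

$$\frac{\ell_j}{T_{\rm lms}}\le C+C\hat\delta\sum_{\mathbf a}d\int_0^1\sin^2\theta_f\;J^{1-\sin\alpha}X^2\,d\tau,\tag{18}$$

where $C$ is absolute, and $\alpha$ and $\chi$ may depend on $\tau$.

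*Upper bound in Proposition 2.* Take $\alpha=\chi=\theta_f/5$. Then $\alpha<1/3$, $r\ge3/2$ and $2-r\le2\alpha$. The left side of (17) is at least $dX^r/2$.

- If $Y\le\alpha X$, the outer inequality in (17) gives $X\le2\sqrt\alpha/d$.
- If $Y>\alpha X$, then $(X/Y)^{2-r}\le\alpha^{-2\alpha}<3$. The first inequality in (17) gives $X^2\le(6/d)(\operatorname{Re}\kappa+\alpha|\kappa|)$.

In both cases $dX^2\le6(\operatorname{Re}\kappa+\alpha/d)$. Moreover, $\sin\alpha\ge\theta_f/10$, and $\sin^2\theta_f/|\theta_f'(\tau)|=d/(2-d)$. Each summand in (18) is therefore at most a constant times

$$J\sup_{\vartheta>0}\vartheta^2J^{-\vartheta/10}+J\int_0^\infty\vartheta\,J^{-\vartheta/10}\,d\vartheta=O\Big(\frac J{\ln^2J}\Big).$$

Together with $\Gamma\le4J$, this proves the upper bound in (14). The bound also covers smaller networks, since $J/\ln^2J$ is increasing up to a constant factor. ∎

*Proposition 3(i).* Let $\theta_*:=\inf_{0<\tau\le1}\theta(\tau)$. Fix $\alpha<\theta_*$ and take $\chi=\max(0,\alpha-\theta_g)$. Then $\theta_f-\chi\ge\min\{\theta_f(1),\theta_*-\alpha\}>0$. So (17) bounds $X$ independently of $\tau$, $c$ and the network. By (18), and letting $\alpha\uparrow\theta_*$, one obtains $\gamma\le1-\sin\theta_*$.

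The choice $\tau=\sqrt d/2$ shows that $\theta_*\le(2+o(1))\sqrt d$. A minimizer must therefore have $\tau\asymp\sqrt d$. In that range,

$$\theta=(1+o(1))\big(d/(2\tau)+2\tau\big)\ge(2+o(1))\sqrt d.$$

Hence $\theta_*\sim\sqrt{8\mu\rho}$. ∎

## B. PROOF OF PROPOSITION 4(ii)

The matrix $\mathbf W=\mathbf I-\mathbf A/2$ is symmetric, stochastic and positive semidefinite. The error of (2) is driven by the drift and by local noises with covariances $2\mu\sigma^2\mathbf Q_l+\boldsymbol\Pi_l$. These noises are uncorrelated across time and sensors. Their variances are $O(\mu^2(1+S))$, where $S$ bounds all earlier MSDs.

For small $\mu$, the propagator $(\mathbf W(\mathbf I-\mathbf Q))^k$ lies entrywise between $\mathbf 0$ and $(1-d)^k\mathbf W^k$. Also,

$$\sum_k(1-d)^{2k}\mathbf W^{2k+2}\preceq(\mathbf I-(1-d)\mathbf W)^{-1}\preceq(d\mathbf I+\mathbf A/4)^{-1}.$$

Therefore

$$\mathrm{MSD}_j(t)\le pq/d+C\mu^2(1+S)\,[(d\mathbf I+\mathbf A/4)^{-1}]_{jj}.\tag{19}$$

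Say that two sensors are one step apart if they share a bridge. Take the $n=\lceil d^{-1/2}\rceil\le J$ sensors nearest to $j$. Each such sensor $l$ is reached in fewer than $n$ steps by a shortest route, which uses no bridge twice. Cauchy-Schwarz gives $(x_j-x_l)^2\le2n\,\mathbf x^T\mathbf A\mathbf x$ for every $\mathbf x\in\mathbb R^J$. Averaging over $l$,

$$x_j^2\le2\|\mathbf x\|^2/n+4n\,\mathbf x^T\mathbf A\mathbf x\le Cd^{-1/2}\,\mathbf x^T(d\mathbf I+\mathbf A/4)\mathbf x.$$

The diagonal entry in (19) is thus $O(d^{-1/2})$. Induction on $t$ gives $\mathrm{MSD}_j(t)=O(q/\mu+\mu^{3/2})$, which is $O(q^{3/5})$ at $\mu=q^{2/5}$. ∎

## C. REFERENCES

[1] G. Mateos, I. D. Schizas, and G. B. Giannakis, "Closed-form MSE performance of the distributed LMS algorithm," in *Proc. IEEE DSP Workshop*, 2009.

[2] I. D. Schizas, G. Mateos, and G. B. Giannakis, "Distributed LMS for consensus-based in-network adaptive processing," *IEEE Trans. on Signal Processing*, vol. 57, no. 6, 2009.

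[3] G. Mateos, I. D. Schizas, and G. B. Giannakis, "Performance analysis of the consensus-based distributed LMS algorithm," *EURASIP J. on Advances in Signal Processing*, Article 981030, 2009.

[4] Z. J. Towfic and A. H. Sayed, "Stability and performance limits of adaptive primal-dual networks," *IEEE Trans. on Signal Processing*, vol. 63, 2015; arXiv:1408.3693.

[5] C. G. Lopes and A. H. Sayed, "Diffusion least-mean squares over adaptive networks: Formulation and performance analysis," *IEEE Trans. on Signal Processing*, vol. 56, pp. 3122–3136, 2008.

[6] X. Zhao, S.-Y. Tu, and A. H. Sayed, "Diffusion adaptation over networks under imperfect information exchange and non-stationary data," *IEEE Trans. on Signal Processing*, vol. 60, 2012; arXiv:1112.6212.

[7] P. Seiler, A. Pant, and K. Hedrick, "Disturbance propagation in vehicle strings," *IEEE Trans. on Automatic Control*, vol. 49, 2004.

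[8] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," *Automatica*, vol. 153, 2023; arXiv:2203.11708.

[9] Z. Rieder, J. L. Lebowitz, and E. Lieb, "Properties of a harmonic crystal in a stationary nonequilibrium state," *J. Math. Phys.*, vol. 8, 1967.

[10] V. A. Liskevich and M. A. Perel'muter, "Analyticity of submarkovian semigroups," *Proc. Amer. Math. Soc.*, vol. 123, 1995.

[11] E. B. Davies, B. Simon, and M. Taylor, "$L^p$ spectral theory of Kleinian groups," *J. Funct. Anal.*, vol. 78, 1988.

[12] A. Wójcik et al., "Unmodulated spin chains as universal quantum wires," *Phys. Rev. A*, vol. 72, 034303, 2005.
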